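# WORST-CASE BOUNDS FOR UNCONSTRAINED QUADRATIC, CUBIC AND HIGHER DEGREE 0-1 PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palubeckis (1992) gave two heuristics for quadratic 0-1 programming whose performance ratio $K$, measured from the centre of the hypercube, is less than 1. In this paper, we show that the worst-case ratio of his steepest ascent heuristic is exactly $1-1/(2n-3)$, and we extend a bound of this order to all cubic functions. Our randomized polynomial-time heuristic has expected ratio at most $1-c/n$, where $c>0$ is an absolute constant. The best earlier bound known to us for this class is $1-c/n^{3/2}$. We also prove that, for fixed degree $d\ge3$ and $\varepsilon>0$, it is NP-hard to guarantee $K\le1-n^{-\lfloor d/2\rfloor+\varepsilon}$. Assuming $NP\ne RP$, this determines the best exponent of $n$ for degree 3 and for every even degree $d\ge4$.

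**Key words:** polynomial 0-1 programming, heuristics, performance ratio, semidefinite programming, hardness of approximation.

**1. Introduction.** We consider the problem

$$\max f(x)=\sum_{S\subseteq\{1,\dots,n\},\ |S|\le d}c_S\prod_{i\in S}x_i,\tag{1}$$

$$\text{s.t. } x\in\{0,1\}^n,\tag{2}$$

where the degree $d$ is fixed, the coefficients are rational and $f$ is not constant. With $x^0$ an optimal solution, a solution $x$ is judged by

$$K(f,x)=\frac{f(x^0)-f(x)}{f(x^0)-f(1/2)}.$$

We call $1/(1-K)$ the approximation factor. For $d=2$, Palubeckis (1992) proved that his heuristics $A1$ and $A2$ always have $K<1$. His examples approach the factors $2n-3$ and $2n-5$, respectively.

The quadratic case has since become well understood. Semidefinite programming gives the factor $O(\log n)$ (Nemirovski, Roos and Terlaky, 1999; Charikar and Wirth, 2004), and the gap of the relaxation is $(1+o(1))\ln n$ (Wu and Yang, 2026). Building on Arora et al. (2005), Minzer and Zheng (2024) showed that a factor $(\log n)^{1-o(1)}$ is hard under quasi-polynomial reductions.

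Much less is known for $d\ge3$. The method of Håstad and Venkatesh (2004) gives the factor $O(n^{d/2})$. Their hardness result for fixed degree is $2^{(\log n)^{1-\varepsilon}}$, again under quasi-polynomial reductions. Khot and Naor (2008) obtained $O(\sqrt{n/\log n})$ for cubic functions that are *homogeneous* in $\pm1$ variables (see also Hsieh et al., 2023). That result does not cover a general cubic function, whose quadratic part may outweigh the gain found in its cubic part. He, Li and Zhang (2013) treat inhomogeneous polynomials, but they measure the gain from the minimum of $f$, so their guarantee does not imply $K<1$.

In this paper, we sharpen the theorem of Palubeckis and extend it beyond quadratic functions. In Section 3 we find the exact ratio of $A1$ and show that the factor of $A2$ is at least of order $n^2$. We then give our main result, a randomized polynomial-time heuristic with factor $O(n)$ for all cubic functions. In Section 4 we prove that the factor $n^{\lfloor d/2\rfloor-\varepsilon}$ is NP-hard for every fixed $d\ge3$. We do not improve the logarithmic factor for $d=2$.

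**2. Measuring the gain of a solution.** Put $s=2x-1$ and $g(s)=f(x)-f(1/2)$. The gain $g$ is a multilinear polynomial without a constant term. If $M$ is its maximum over $\{-1,1\}^n$, then $1-K=g(s)/M$.

For a heuristic $H$, let $K_{n,d}(H)$ be the supremum of $K$ over the instances with $n$ variables and degree at most $d$. For randomized $H$ we take the expected value of $K$ on each instance. Since $g\le M$, an expected gain of at least $M/R$ implies a gain of at least $M/(2R)$ with probability at least $1/(2R)$. This probability can be amplified by repetition.

We need three standard facts. First, $g$ is affine in each variable, so any point of $[-1,1]^n$ can be rounded to a vertex, coordinate by coordinate, without decreasing $g$.

Second, let $\gamma$ be the largest absolute value of a coefficient of $g$. Some vector in $\{-1,0,1\}^n$ with at most $d$ nonzero coordinates has gain at least $\gamma$. To see this, take a term with coefficient $\pm\gamma$, set all variables outside it to zero, and average over the signs that make it positive. In particular, $M>0$.

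Third, one can construct in polynomial time a multiset $X_d$ of sign vectors on which the coordinates are unbiased and $4d$-wise independent (Alon, Babai and Itai, 1986). A polynomial $p$ of degree at most $d$ satisfies $\mathbb Ep^4\le9^d(\mathbb Ep^2)^2$ on $\{-1,1\}^n$ (Bonami, 1970), and hence on $X_d$. Hölder's inequality gives

$$\mathbb E_{\xi\in X_d}|p(\xi)|\ge3^{-d}(\mathbb Ep^2)^{1/2}.\tag{3}$$

As $g$ has mean zero, the best point of $X_d$ has gain at least $3^{-d}(\mathbb Eg^2)^{1/2}/2$. The Cauchy–Schwarz inequality, applied to the coefficients, gives $M\le O(n^{d/2})(\mathbb Eg^2)^{1/2}$. This is the known factor $O(n^{d/2})$.

**3. Heuristics.** We first recall the heuristics of Palubeckis (1992). Heuristic $A1$ starts at $s=0$. It repeatedly selects a free variable with the largest $|\partial g/\partial s_i|$ and gives it the sign of this derivative.

Heuristic $A2$ makes one run for each $r=1,\dots,n-1$, starting at $x=0$. At step $t=1,\dots,r$ it sets to 1 a free variable maximizing $a_i+b_i(r-t)/(n-t-1)$, or $a_i$ if $t=n-1$. Ties go to a larger $a_i$. Here $a_i$ is the current value of $\partial f/\partial x_i$, and $b_i$ is the sum of the coefficients of $x_ix_j$ over the free $x_j$. The output is the best of these solutions and the two constant vectors.

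PROPOSITION 1. *For $n>2$,*

$$K_{n,2}(A1)=1-1/(2n-3).$$

*As $n\to\infty$, $K_{n,2}(A2)\ge1-(64+o(1))/n^2$.*

*Proof.* (i) The lower bound for $A1$ is Proposition 1 of Palubeckis (1992). For the upper bound, rename and complement the variables so that step $t$ sets $s_t=1$. For $i\ge t$, let $p_i^t$ be the value of $\partial g/\partial s_i$ before this step. Then $u_t=p_t^t\ge|p_i^t|$, and the gain of $A1$ is $\sum_tu_t$.

The coefficient of $s_i$ in $g$ is $p_i^1$, and that of $s_ts_i$, $t<i$, is $p_i^{t+1}-p_i^t$. With $s_0=1$, summation by parts gives

$$g(s)=\sum_{t=1}^n\Big[u_ts_{t-1}s_t+(s_{t-1}-s_t)\sum_{i>t}p_i^ts_i\Big].$$

At a vertex, the $t$-th bracket equals $u_t$ if $s_{t-1}=s_t$. Otherwise it is at most $(2(n-t)-1)u_t$. Thus $M\le(2n-3)\sum_tu_t$.

(ii) Let $n\ge24$, and let $m$ be the largest even integer not exceeding $n/4$. For small $\varepsilon>0$ define

$$z=(x_1-x_2)\sum_{i=5}^m(-1)^ix_i+2(x_1-x_3)(x_2-x_4),$$

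$$f=z-\frac{32}{n^2}\Big(\sum_ix_i-\frac n2\Big)^2+\varepsilon\Big(x_1+2\sum_{i>m}x_i\Big),$$

replacing $x_i^2$ by $x_i$. The middle term is symmetric, so we may ignore it when following the selections.

In $z$, the coefficients of the terms containing any one variable sum to zero. Hence each run, for as long as it lasts, selects first the variables with $i>m$ and then $x_1$. At that moment $b_i=-a_i$ for all free variables, and $a_2=2$ is the unique largest $a_i$. So $x_2$ comes next.

Every candidate therefore has either $z=0$, or $z\le2$ and at least $3n/4$ ones. In both cases $f\le2\varepsilon n$. Since $f(1/2)\ge-8/n$, the gain is at most $8/n+2\varepsilon n$. On the other hand, some vector with $\lfloor n/2\rfloor$ ones has $z\ge(m-4)/2$, so $M\ge n/8-O(1)$. Letting $\varepsilon\to0$ completes the proof. ∎

*Remark.* Steepest ascent has no positive guarantee for cubic functions. On $g=(s_1-s_2)s_3s_4+\varepsilon(s_1+s_2)$ it gains $2\varepsilon$, while $M\ge2$.

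We turn to the cubic case, with $n\ge3$. For a symmetric matrix $B$ write $B(s)=s^TBs$. Then

$$g(s)=g_1(s)+B(s)+T(s,s,s),$$

where $g_1$ is linear, $B$ has zero diagonal and $T$ is a symmetric trilinear form.

Following Khot and Naor (2008), we guess one argument of $T$ and optimize the other two by semidefinite programming. We round by the truncation method known from proofs of Grothendieck's inequality (see Alon and Naor, 2006). Step 2 below uses the sine transformation of Krivine (1979) to obtain a gain proportional to the sum of the absolute eigenvalues of $B$. Räty and Tomon (2024) use this sum to bound cuts. What is new is the choice of guesses and constraints, scale by scale in the spectrum, which keeps the loss caused by $B$ under control.

Let $|B|$ and $\operatorname{sgn}B$ be obtained from $B$ by replacing its eigenvalues with their absolute values and signs. Define

$$L=|B|+\frac\gamma nI,\qquad\kappa=n\operatorname{tr}L,\qquad\omega_i=\frac12\Big(\frac{L_{ii}}{\operatorname{tr}L}+\frac1n\Big).$$

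Then $B(y)\ge-L(y)$ and $\sum_i\omega_i=1$. The inequality of the means gives $L_{ii}\le\kappa\omega_i^2$.

Put $\langle y,z\rangle=\sum_i\omega_iy_iz_i$ and $\|y\|=\langle y,y\rangle^{1/2}$. Choose a basis $e_1,\dots,e_n$, orthonormal for this inner product, in which

$$L(y)=\kappa\sum_k\sigma_k\langle y,e_k\rangle^2,\qquad\sigma_k>0.$$

Writing $e_{ki}$ for the $i$-th coordinate of $e_k$, we have

$$L(y)\le\kappa\Big(\sum_i\omega_i|y_i|\Big)^2,\qquad\sum_k\sigma_ke_{ki}^2\le1,\qquad\sum_k\sigma_k\le1.\tag{4}$$

The first inequality follows from $|L_{ij}|\le(L_{ii}L_{jj})^{1/2}$. The second follows from $L_{ii}=\kappa\omega_i^2\sum_k\sigma_ke_{ki}^2$. The third is the average of the second with weights $\omega_i$.

Let $J=\lceil\frac12\log_2n\rceil$ and $\lambda_j=2^{-j}$, so that $1/(4n)<\lambda_J^2\le1/n$. For a random vector $V$, possibly constant, define the norm

$$N_j(V)=\max\bigg\{\max_i(\mathbb EV_i^2)^{1/2},\ \Big(\frac1{\lambda_j}\sum_i\omega_i(\mathbb EV_i^2)^2\Big)^{1/4},\ \frac1{\lambda_j}\Big(\frac{\mathbb EL(V)}\kappa\Big)^{1/2}\bigg\}.$$

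For $u\in\mathbb R^n$ let

$$\beta_j(u)=\max\{\mathbb E\,T(u,V,W)\mid N_j(V)\le1,\ N_j(W)\le1\}.\tag{5}$$

The objective is linear in the matrix of second moments of $(V,W)$, and the constraints are linear or convex quadratic in it. So (5) is a semidefinite program, and a centred Gaussian pair attains the maximum. Our heuristic, called $A3$, is as follows.

*Step 1.* Start a list with all vectors in $\{-1,0,1\}^n$ having at most three nonzero coordinates.

*Step 2.* Let $G_{ii}=1$ and $G_{ij}=\sin(\frac\pi8(\operatorname{sgn}B)_{ij})$ for $i\ne j$. Draw a centred Gaussian vector with covariance $G$. Append its sign vector $s$, and also $-s$, to the list.

*Step 3.* For each $\xi\in X_1$ form the following pairs $(j,u)$:

$$\Big(j,\ \lambda_j\sum_{k:\,\sigma_k>\lambda_j}\xi_ke_k\Big),\quad j=1,\dots,J,\qquad\text{and}\qquad(J,\xi).$$

*Step 4.* For each pair $(j,u)$, solve (5) and draw an optimal centred Gaussian pair $(V,W)$. Truncate all coordinates to $[-4,4]$ and divide by 4, obtaining $v$ and $w$. Append the four points $(\delta_1u+\delta_2v+\delta_1\delta_2w)/3$, where $\delta_1,\delta_2=\pm1$.

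*Step 5.* Round the listed point with the largest gain to a vertex, and stop.

The heuristic solves polynomially many semidefinite programs of order $2n$. As is customary, we analyse it in exact arithmetic. After scaling to $\gamma=1$, inverse polynomial accuracy in the spectral decompositions, the programs and the sampling affects only the constants, since the gain is always at least 1.

PROPOSITION 2. *There is an absolute constant $c>0$ such that the randomized polynomial-time heuristic $A3$ satisfies, for all $n\ge3$,*

$$K_{n,3}(A3)\le1-c/n.$$

*Proof.* Let $a$ be the expected gain of the output. We must show that $M=O(na)$.

(i) Step 1 gives $a\ge\gamma$. The spectral norm is submultiplicative under entrywise products. Hence the entrywise sine of $\frac\pi8\operatorname{sgn}B$ has norm at most $\sinh(\pi/8)<1/2$. Removing its diagonal at most doubles the norm, so $G$ is positive definite.

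For $i\ne j$, the signs in Step 2 satisfy

$$\mathbb Es_is_j=\frac2\pi\arcsin G_{ij}=\frac14(\operatorname{sgn}B)_{ij}.$$

Since $g(s)+g(-s)=2B(s)$ and $B$ has zero diagonal, we get $a\ge\frac14\operatorname{tr}|B|$. Consequently $\kappa\le5na$. Moreover, for an optimal sign vector $s^0$,

$$M\le n\gamma+n\operatorname{tr}|B|+T(s^0,s^0,s^0)\le5na+T(s^0,s^0,s^0).\tag{6}$$

(ii) We next bound the values (5). By (4) and the Cauchy–Schwarz inequality,

$$\lambda_j\sum_{\sigma_k>\lambda_j}|e_{ki}|\le\sum_k\sigma_k|e_{ki}|\le1.$$

So every $u$ of Step 3, and hence every listed point, lies in $[-1,1]^n$.

Fix a pair $(j,u)$ and write $V=4v+V'$, $W=4w+W'$. We have $|V_i'|\le V_i^4/64$. The eighth moment of a standard Gaussian variable is 105, so

$$(\mathbb E(V_i')^2)^{1/2}\le\tfrac16(\mathbb EV_i^2)^2\le\tfrac16(\mathbb EV_i^2)^{1/2}.$$

This bounds the first two entries of $N_j(V')$ by $1/6$. For the third, (4) and Minkowski's inequality give

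$$(\mathbb EL(V')/\kappa)^{1/2}\le\tfrac16\sum_i\omega_i(\mathbb EV_i^2)^2\le\lambda_j/6.$$

Thus $N_j(V')\le1/6$, and likewise $N_j(W')\le1/6$. Expand $T(u,V-V',W-W')$ and apply (5) to the three error terms. This yields

$$16\,\mathbb E\,T(u,v,w)\ge\Big(1-\frac13-\frac1{36}\Big)\beta_j(u)\ge\frac{\beta_j(u)}2.$$

Also $N_j(v),N_j(w)\le7/24$, so $\mathbb EL(v)+\mathbb EL(w)\le\kappa\lambda_j^2/2$.

The average gain of the four points in Step 4 is

$$\frac{B(u)+B(v)+B(w)+2T(u,v,w)}9.$$

Its expectation is at most $a$. Therefore

$$\beta_j(u)\le144a+16L(u)+8\kappa\lambda_j^2.$$

For pairs of the first kind, $L(u)\le\kappa\lambda_j^2$ by (4). For the pairs $(J,\xi)$, the average of $L(\xi)$ is $\operatorname{tr}L\le4\kappa\lambda_J^2$. Using $1\le4n\lambda_j^2$ and $\kappa\le5na$, we obtain for each of the $J+1$ families of pairs

$$\mathbb E_{\xi\in X_1}\beta_j(u)\le1000\,na\lambda_j^2.\tag{7}$$

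(iii) Let $U_j$ be the span of the $e_k$ with $\sigma_k>\lambda_j$. For $y\in U_j$ and arbitrary fixed $v,w\in\mathbb R^n$, inequality (3) with $d=1$ gives

$$|T(y,v,w)|\le\|y\|\Big(\sum_{\sigma_k>\lambda_j}T(e_k,v,w)^2\Big)^{1/2}\le\frac{3\|y\|}{\lambda_j}\,\mathbb E_\xi|T(u,v,w)|,$$

where $u$ runs over the $j$-th family. By (5) and (7),

$$|T(y,v,w)|\le3000\,na\,\|y\|\,\lambda_jN_j(v)N_j(w).\tag{8}$$

For $j=J$, inequality (8) also holds with $y=s^0$. This follows from the last family, because $\|s^0\|=1$, $\sqrt n\le1/\lambda_J$ and

$$|T(s^0,v,w)|\le3\sqrt n\,\mathbb E_\xi|T(\xi,v,w)|.$$

(iv) It remains to split $T(s^0,s^0,s^0)$ into terms covered by (8). Let $h_j$ be the orthogonal projection of $s^0$ onto $U_j$. By (4), $h_0=0$. Put $t_j=s^0-h_j$ and $b_j=h_j-h_{j-1}$. Then

$$\begin{aligned}T(s^0,s^0,s^0)={}&\sum_{j=1}^J\big[T(3h_{j-1}+b_j,b_j,b_j)+T(6h_{j-1}+3b_j,b_j,t_j)\big]\\&+T(s^0,t_J,t_J)+T(2h_J,t_J,t_J).\end{aligned}\tag{9}$$

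Indeed, the $j$-th bracket is the increment of $T(h_j,h_j,h_j)+3T(h_j,h_j,t_j)$ from $j-1$ to $j$. The last line equals $3T(h_J,t_J,t_J)+T(t_J,t_J,t_J)$.

Let $m_0=1$, $m_i=\|b_i\|$ for $1\le i\le J$, and $m_{J+1}=\|t_J\|$. By orthogonality, $\sum_im_i^2=2$. Define

$$\mu_j=\sum_{i=0}^{J+1}2^{-|i-j|/4}m_i.$$

Since $\sum_{i\in\mathbb Z}2^{-|i|/4}<12$, Young's convolution inequality gives $\sum_j\mu_j^2\le288$. We claim that

$$N_j(z)\le\sqrt2\cdot2^{j/2}\mu_j\qquad\text{for }z\in\{b_j,t_j\},\ 1\le j\le J.\tag{10}$$

Write $\|y\|_4=(\sum_i\omega_iy_i^4)^{1/4}$. As $b_i\in U_i$, the second inequality of (4) gives $|b_i|_\infty\le2^{i/2}m_i$. Hence $\|b_i\|_4\le(|b_i|_\infty\|b_i\|)^{1/2}\le2^{i/4}m_i$. The vector $s^0$ satisfies both bounds with $i=0$. Since $t_j=s^0-b_1-\dots-b_j$, for either choice of $z$ we have

$$|z|_\infty\le\sum_{i\le j}2^{i/2}m_i\le2^{j/2}\mu_j,\qquad2^{j/4}\|z\|_4\le2^{j/4}\sum_{i\le j}2^{i/4}m_i\le2^{j/2}\mu_j.$$

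Furthermore, $t_j=b_{j+1}+\dots+b_J+t_J$. These summands involve disjoint sets of the $e_k$, with $\sigma_k\le2^{1-i}$ for $b_i$ and $\sigma_k\le2^{-J}$ for $t_J$. So, for either choice of $z$,

$$L(z)/\kappa\le\sum_{i\ge j}2^{1-i}m_i^2\le2^{1-j}\mu_j^2.$$

These three estimates prove (10).

The first arguments in the $j$-th bracket of (9) lie in $U_j$ and have norms at most 3 and 6. Those in the last line have norms at most 1 and 2. By (8) and (10),

$$T(s^0,s^0,s^0)\le6000\,na\Big(9\sum_{j=1}^J\mu_j^2+3\mu_J^2\Big)=O(na).$$

Together with (6), this proves the proposition. ∎

**4. Complexity results.** We now show that the exponent in Proposition 2 cannot be improved unless $NP=RP$. We start from the hardness of recognizing nonnegative polynomials, in the spirit of Murty and Kabadi (1987). Each variable is then replaced by many copies, a device used for quadratic forms by Arora et al. (2005). The Exponential Time Hypothesis (ETH) implies that 3-SAT with $k$ clauses cannot be solved in time $2^{o(k)}$ (Impagliazzo, Paturi and Zane, 2001).

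PROPOSITION 3. *Fix $d\ge3$ and $\varepsilon>0$, and let $q=\lfloor d/2\rfloor$.*

(a) *If a deterministic polynomial-time heuristic has $K_{n,d}\le1-n^{-q+\varepsilon}$ for all large $n$, then $P=NP$. If a randomized one does, then $NP=RP$.*

(b) *There is a constant $C_d$ such that, under ETH, no deterministic polynomial-time heuristic has $K_{n,d}\le1-(\log_2n)^{C_d}/n^q$ for all large $n$.*

*For even $d$, both statements hold even when $g$ is required to be homogeneous of degree $d$.*

*Proof.* (i) One-in-three satisfiability is NP-complete, by a reduction from 3-SAT of linear size (Schaefer, 1978). Write each clause as $\pm t_a\pm t_b\pm t_c+t_0=0$, with one common extra variable $t_0$. The question becomes whether $Zt=0$ has a solution in $\{-1,1\}^k$. Here $Z$ is an integer matrix whose rows have absolute sums at most 4. By adding unused variables, we may assume that it has at most $k$ rows.

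If there is no solution, rounding $t$ to a sign vector shows that

$$|Zt|^2\ge1/4\quad\text{whenever }7/8\le|t_i|\le1\text{ for all }i.\tag{11}$$

Here $|\cdot|$ is the Euclidean norm.

(ii) We construct a polynomial $p(y)$ in at most $k+1$ variables, all of whose monomials have degrees between $2q$ and $d$, with two properties:

- if $Zt=0$ has a sign solution, then $p\ge1$ at some sign vector;
- otherwise, $p(y)\le-|y|^{2q}$ whenever $|y|_\infty\le1$.

For even $d$, let $y=t$ and

$$\varphi=\sum_{i<j}(t_i^2-t_j^2)^2+|t|^2|Zt|^2,\qquad p=|t|^{d-4}\big(|t|^4-40k^2\varphi\big).$$

A sign solution has $\varphi=0$. Suppose that there is none, and let $|t|_\infty=1$. If some $|t_i|<7/8$, then $\varphi\ge(15/64)^2>1/20$. Otherwise (11) gives $\varphi\ge1/4$. By homogeneity, $\varphi\ge|t|^4/(20k^2)$ everywhere, as required.

For odd $d$, let $y=(t,z)$ with one new variable $z$, and put $u=|t|^2/k$. Define

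$$\varphi=(z-u)^2+u(1-u)+|Zt|^2,\qquad p=|y|^{d-3}\big(|y|^2-30k^2\varphi\big).$$

The terms $u^2$ cancel, so $\varphi$ has only monomials of degrees 2 and 3. It vanishes at a sign solution with $z=1$.

Suppose that there is no solution, and let $|y|_\infty\le1$. If $1-u\ge1/(5k)$, then

$$z^2+u\le2(z-u)^2+3u\le15k\varphi.$$

Otherwise all $t_i^2>4/5$, and (11) again gives $z^2+u\le2\le15k\varphi$. Hence $|y|^2\le k(z^2+u)\le15k^2\varphi$, as required.

In both cases the sum $\Gamma$ of the absolute values of the coefficients of $p$ is bounded by a polynomial in $k$.

(iii) Let $\ell=\lfloor n/(k+1)\rfloor\ge2d$. Assign to each variable of $p$ its own block of $\ell$ sign variables. Let $S_{i,j}$ be the average of all products of $j$ distinct variables of block $i$, with $S_{i,0}=1$.

Obtain $g$ from $p$ by replacing, in each monomial, the full power $y_i^j$ with $S_{i,j}$. Then $g$ is multilinear of degree at most $d$ and has no constant term. It is homogeneous when $d$ is even. The instance $f(x)=g(2x-1)$ can be written down in time polynomial in $n$.

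If $Zt=0$ has a sign solution, then making each block constant gives $M\ge1$.

Suppose that it has none. For a sign vector $s$, let $y_i=S_{i,1}$ and $\rho=\max\{|y|_\infty,\ell^{-1/2}\}\le1$. Counting products gives $\ell y_iS_{i,j}=(\ell-j)S_{i,j+1}+jS_{i,j-1}$, that is,

$$S_{i,j+1}=y_iS_{i,j}+\frac j{\ell-j}\,(y_iS_{i,j}-S_{i,j-1}).$$

Induction on $j\le d$ yields $|S_{i,j}-y_i^j|=O(\rho^{j-2}/\ell)$ and $|S_{i,j}|=O(\rho^j)$, with constants depending only on $d$. Every monomial of $p$ has degree at least $2q$. Therefore, for some $D=O(1+\Gamma)$ with $D\ge1$,

$$g(s)\le-|y|_\infty^{2q}+D\rho^{2q-2}/\ell.$$

If $\rho^2>D/\ell$, then $\rho=|y|_\infty$ and the right side is negative. Otherwise it is at most $(D/\ell)^q$. Thus

$$M\le k^C/n^q\tag{12}$$

for an integer $C$ depending only on $d$.

(iv) By (12), any gain exceeding $k^C/n^q$ certifies that $Zt=0$ has a sign solution.

For (a), take $n=k^r$ with a fixed integer $r\ge\max\{2,(C+1)/\varepsilon\}$. On solvable instances with large $k$, the assumed heuristic has gain, or expected gain, at least $k^{C+1}/n^q$. This decides the problem in polynomial time. In the randomized case we use repetition as in Section 2, and the error is one-sided.

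For (b), take $n=2^{\lceil\sqrt k\rceil}$ and $C_d=2C+2$. The gain on solvable instances is again at least $k^{C+1}/n^q$. The total time is $2^{O(\sqrt k)}$, contrary to ETH. ∎

**Corollary.** *Assume $NP\ne RP$. Let $\alpha_d$ be the infimum of the numbers $\alpha$ for which some randomized polynomial-time heuristic has $K_{n,d}\le1-n^{-\alpha}$ for all large $n$. Then $\alpha_3=1$, and $\alpha_d=d/2$ for every even $d\ge4$. For odd $d\ge5$, we have $(d-1)/2\le\alpha_d\le d/2$.*

*Proof.* The lower bounds follow from Proposition 3. The upper bounds follow from Proposition 2 and the factor $O(n^{d/2})$ recalled in Section 2. ∎

**5. Conclusions.** Steepest ascent has the exact approximation factor $2n-3$ on quadratic functions. Heuristic $A3$ attains a factor of the same order, in expectation, on all cubic functions, and there the exponent is optimal unless $NP=RP$. We have not optimized the constant for $A3$, and the heuristic is mainly of theoretical interest.

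Under the same assumption, terms of lower degree make cubic problems strictly harder: the factor $O(\sqrt{n/\log n})$ for homogeneous functions cannot be extended to general ones. For even $d\ge4$, the exponent in the classical factor $O(n^{d/2})$ is already optimal.

Two questions remain open. One is the value of $\alpha_d$ for odd $d\ge5$. The other is whether the factor $O(n)$ for cubic functions can be obtained by a deterministic heuristic as simple as $A1$.
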